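# A Short Proof of the Radial Dichotomy and Busemann Alignment in Hyperbolic Classification: A Boundary Coordinate Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kuno, Mukuta, Yang and Harada proved two main results on gradient flow for hyperbolic multiclass classification with fixed prototypes. The sign of a drift coefficient $\mu$ controls the radius $r$, and the direction approaches minima of a Busemann loss. We give short, self-contained proofs of both, with the same conclusions and weaker assumptions on the loss. The key step is a quadratic equation, which shows that the loss extends differentiably across the ideal boundary in the coordinate $z=e^{-2r}$. The extension $F$ satisfies the exact identity $\frac{d}{dt}e^{2r}=4F_z$, and $F_z=\mu$ on the boundary. Continuity then takes the place of asymptotic expansions and their remainder estimates. For ideal prototypes, an identity for unit vectors takes the place of a coordinate computation of the flow.

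## 1 Introduction

Gradient methods favor particular solutions even when the objective contains no regularizer. This **implicit bias** is well understood for linear classification of separable data [2]. In **hyperbolic representation learning** [3], the corresponding question is how an embedding moves when it is far from the origin.

Li et al. [1] answered this question for fixed class prototypes. Their *radial dichotomy* [1, Theorem 6.2] says that the embedding moves outward or inward according to the sign of an explicit function $\mu$ of its direction. Their *angular convergence* theorems [1, Theorems 6.4 and 6.5] describe how the direction approaches a minimum of a loss defined on the ideal boundary.

For finite prototypes, their argument expands the distances in powers of $e^{-2r}$, passes the expansion through the loss, and differentiates the result together with its remainder. We ask: *can the dynamics be read off without any expansion?*

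Our starting point is that, if $d$ is the distance to a prototype, the sum and the product of $e^{d-r}$ and $e^{-d-r}$ are both affine in $z=e^{-2r}$. Hence $d-r$ is a smooth function of $z$ and the direction, even at $z=0$. The ideal boundary becomes a compact hypersurface, and any strict inequality that holds on it also holds nearby.

**Contributions.** The theorems are those of [1], and we keep their numbers. Our contribution is the proofs.

- We derive the radial dichotomy from one exact identity and uniform continuity. Lemma 5.2 replaces the three successive expansions in [1, Lemma 5.1, Proposition 5.3, Lemma 6.1]. The loss need only be $C^1$.
- We derive the three-phase theorem from three signs on the boundary and the continuity of a single flow. Neither a contraction estimate nor a lower bound on the duration of the return is needed. A $C^2$ loss suffices in place of a real analytic one.
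- We derive convergence for ideal prototypes from a one-line monotonicity identity, without adapted coordinates or convexity.

## 2 Related Work

For **hyperbolic classification**: the closest work is [1], which contains the only earlier proofs of these theorems that we know. Besides its definitions, we keep several of its ideas: cancelling $r$ in the margins, integrating $e^{2r}$, rescaling time by $\sinh^2 r$, and completing the square as in Lemma 6.3. None of its results is assumed. Ideal prototypes with Busemann losses appear in [4, 5]. Papamichalis [6] studies discrete stochastic updates, and shows that the radial force of the softmax loss is $O(e^{-2r})$ and can have either sign.

For **dynamics at a boundary**: attaching an invariant boundary to phase space by changing variables and time is a classical device, exemplified by McGehee's collision manifold [7]. Extending across hyperbolic infinity in the square of a boundary defining function is familiar from Vasy's work on resolvents [8]. We apply these two ideas to the classification flow. The escape argument in Theorem 6.5 is a standard Lyapunov argument in the style of LaSalle [9].

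## 3 Hyperbolic Space

As in [1], the curvature is $-1$. For $x=(x_0,\bar x)$ and $w=(w_0,\bar w)$ in $\mathbb R\times\mathbb R^n$, put $\langle x,w\rangle_{\mathcal M}=-x_0w_0+\bar x\cdot\bar w$. Then
$$
\mathbb H^n=\{x:\langle x,x\rangle_{\mathcal M}=-1,\ x_0>0\},\qquad \cosh d(x,w)=-\langle x,w\rangle_{\mathcal M}.
$$
The geodesics are the nonempty intersections of $\mathbb H^n$ with two-dimensional linear subspaces.

In polar coordinates about $o=(1,0)$ we write $x=(\cosh r,\sinh r\,\xi)$ with $\xi\in\mathbb S^{n-1}$. The metric is $dr^2+\sinh^2r\,d\omega^2$, where $d\omega^2$ is the round metric. We identify the *ideal boundary* with $\mathbb S^{n-1}$. The spherical gradient in $\xi$ is denoted by $\nabla$, and the hyperbolic gradient by $\operatorname{grad}$.

The *Busemann function* and its spherical gradient are
$$
b_\xi(w)=\log(w_0-\xi\cdot\bar w),\qquad
\nabla b_\xi(w)=-\frac{\bar w^\perp}{w_0-\xi\cdot\bar w},
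\tag{1}
$$
where $\bar w^\perp=\bar w-(\xi\cdot\bar w)\xi$. The vector $\operatorname{grad}b_\xi(x)=x-e^{-b_\xi(x)}(1,\xi)$ has unit length and, for fixed $x$, determines $\xi$. The vector $\operatorname{grad}d(\cdot,w)$ has unit length away from $w$.

## 4 Hyperbolic Multiclass Loss

### 4.1 Classification Setup

Fix prototypes $w_1,\dots,w_C$ with $C\ge2$. For *finite* prototypes $w_c\in\mathbb H^n$, let $f_c=d(\cdot,w_c)$. For *ideal* prototypes $w_c\in\mathbb S^{n-1}$, let $f_c=b_{w_c}$. Prototypes are finite unless stated otherwise. An embedding $x$ with label $y$ has loss
$$
\ell(x)=\psi\big((f_c(x)-f_y(x))_{c\ne y}\big).
\tag{2}
$$
A *trajectory* is a maximal solution of $\dot x=-\operatorname{grad}\ell(x)$ in the complement of the prototypes, where $\ell$ is differentiable. Samples evolve independently, so we fix one sample and its label $y$.

### 4.2 PERM Losses

Every permutation equivariant, relative margin based (PERM) loss of Wang and Scott [10] has the form (2), with a *template* $\psi:\mathbb R^{C-1}\to\mathbb R$. We assume only the following.

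**(A1)** *The template $\psi$ is nonnegative and $C^1$, and all its partial derivatives are negative.*

The totally regular templates assumed in [1] satisfy (A1). We do not use their symmetry, convexity or semi-coercivity.

## 5 Boundary Extension and Busemann Risk

**Definition 5.1 (Busemann loss and drift, from [1]).** For $\xi\in\mathbb S^{n-1}$, put
$$
m(\xi)=\big(b_\xi(w_c)-b_\xi(w_y)\big)_{c\ne y},\qquad g_c=-\partial_c\psi(m(\xi)),\qquad p_c=\nabla b_\xi(w_c).
$$
The *Busemann loss* and the *radial drift coefficient* are
$$
\mathcal L(\xi)=\psi(m(\xi)),\qquad
\mu(\xi)=\sum_{c\ne y}g_c\big(\|p_y\|^2-\|p_c\|^2\big).
\tag{3}
$$
The *Busemann risk* of $N$ samples is the average of their Busemann losses.

By (1), $\|p_c\|^2$ is the correction coefficient $\alpha_\xi(w_c)$ of [1], so $\mu$ is exactly the drift coefficient defined there.

**Lemma 5.2 (Boundary extension).** *Let $\psi$ be $C^k$ with $k\ge1$. There are $z_0\in(0,1)$ and a $C^k$ function $F(z,\xi)$ on $[-z_0,z_0]\times\mathbb S^{n-1}$ such that*
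$$
\ell(x)=F(e^{-2r},\xi)\ \text{ for } e^{-2r}\le z_0,\qquad
F(0,\xi)=\mathcal L(\xi),\qquad F_z(0,\xi)=\mu(\xi).
$$

*Proof.* Fix a prototype $w=w_c$. Put $A=w_0-\xi\cdot\bar w>0$, $B=w_0+\xi\cdot\bar w$ and $z=e^{-2r}$. The distance $d=d(x,w)$ satisfies $2\cosh d=Ae^r+Be^{-r}$. So $e^{d-r}$ and $e^{-d-r}$ are the roots of
$$
h^2-(A+Bz)h+z=0.
\tag{4}
$$
At $z=0$ the roots are $A>0$ and $0$. By compactness of the sphere, the discriminant and the larger root $h_c(z,\xi)$ stay positive for $|z|\le z_0$, if $z_0$ is small. There $\log h_c$ is smooth, and it equals $d-r$ when $z>0$.

Differentiating (4) at $z=0$, where $h_c=A$, gives $A\,\partial_zh_c=AB-1$. Since $w_0^2-\|\bar w\|^2=1$, we have $AB-1=\|\bar w^\perp\|^2$. Thus at $z=0$,
$$
\log h_c=b_\xi(w_c),\qquad \partial_z\log h_c=\|\bar w^\perp\|^2/A^2=\|p_c\|^2.
$$
Take $z_0$ small enough for every $c$, and set $F=\psi\big((\log h_c-\log h_y)_{c\ne y}\big)$. The first claim holds because $r$ cancels in each difference. The other two follow from the last display and the chain rule. $\square$

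## 6 Radial and Angular Behavior

**Corollary 6.1 (Exact polar equations).** *While $z=e^{-2r}\le z_0$, every trajectory satisfies*
$$
\frac{d}{dt}e^{2r}=4F_z(z,\xi),\qquad
\dot\xi=-\frac{\nabla F(z,\xi)}{\sinh^2r}.
\tag{5}
$$

*Proof.* In the polar metric, the flow is $\dot r=-\partial_r\ell=2e^{-2r}F_z$ and $\dot\xi=-\nabla\ell/\sinh^2r$. $\square$

### 6.1 Radial Dichotomy

**Theorem 6.2 (Radial dichotomy [1]).** *Assume (A1). For every $\underline\mu>0$ there is $R_0>0$, depending only on $\underline\mu$, $\psi$ and the prototypes, such that every trajectory with $r(T_1)\ge R_0$ has the following properties.*

**(a) Boundary divergence.** *If $\mu(\xi(t))\ge\underline\mu$ on $[T_1,T_2]$, then on this interval*
$$
r(t)\ge\tfrac12\log\big(e^{2r(T_1)}+2\underline\mu(t-T_1)\big).
$$
*If $\mu(\xi(t))\ge\underline\mu$ for all $t\ge T_1$, then $r(t)=\frac12\log t+O(1)$ as $t\to\infty$.*

**(b) Boundary repulsion.** *If $\mu(\xi(t))\le-\underline\mu$ and $r(t)\ge R_0$ on $[T_1,T_2]$, then on this interval*
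$$
r(t)\le\tfrac12\log\big(e^{2r(T_1)}-2\underline\mu(t-T_1)\big).
$$
*If $\mu(\xi(t))\le-\underline\mu$ whenever $r(t)\ge R_0$, then*
$$
T^*:=\inf\{t\ge T_1:r(t)\le R_0\}\le T_1+\frac{e^{2r(T_1)}-e^{2R_0}}{2\underline\mu}.
$$

*Proof.* The function $F_z$ is uniformly continuous and equals $\mu$ at $z=0$. Choose $R_0$ with $e^{-2R_0}<z_0$ such that $|F_z(z,\xi)-\mu(\xi)|\le\underline\mu/2$ for all $\xi$ and all $0\le z\le e^{-2R_0}$.

(a) By (5), $\frac{d}{dt}e^{2r}\ge2\underline\mu$ whenever $r\ge R_0$. So $r$ cannot fall below $R_0$, and integration gives the inequality. Also $\frac{d}{dt}e^{2r}\le4\max|F_z|$. If the hypothesis holds for all $t\ge T_1$, then $e^{2r}$ lies between two affine functions of $t$ with positive slopes. Taking logarithms gives $r=\frac12\log t+O(1)$.

(b) By (5), $\frac{d}{dt}e^{2r}\le-2\underline\mu$ whenever $r\ge R_0$, and integration gives the inequality. For $T_1\le t<T^*$ it yields $e^{2R_0}\le e^{2r(T_1)}-2\underline\mu(t-T_1)$, which is the bound on $T^*$. $\square$

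### 6.2 Angular Convergence

We first treat finite prototypes in the following configuration.

**(A2)** *The prototypes are finite and do not all lie on one geodesic.*

**Lemma 6.3 (Drift at critical directions [1]).** *Under (A1) and (A2), $\mu<0$ at every critical point $\xi$ of $\mathcal L$.*

*Proof.* We have $\nabla\mathcal L=\sum_{c\ne y}g_c(p_y-p_c)$ with $g_c>0$. Completing the square in (3) gives
$$
\mu=2p_y\cdot\nabla\mathcal L-\sum_{c\ne y}g_c\|p_y-p_c\|^2.
$$
So $\mu(\xi)<0$ unless every $p_c$ equals $p_y$. In that case (1) puts all prototypes in the kernel of the linear map $w\mapsto\bar w^\perp+(w_0-\xi\cdot\bar w)p_y$. This map sends $\mathbb R^{n+1}$ onto $\xi^\perp\subset\mathbb R^n$, so its kernel has dimension two, contradicting (A2). $\square$

Let $\psi$ be $C^2$, and let $\xi^*$ be a nondegenerate local minimum of $\mathcal L$. Write $\theta(\xi)$ for the spherical distance from $\xi$ to $\xi^*$. A *sufficiently aligned region* [1, Definition 6.3] is a cap $\mathcal A=\{\theta\le\theta_*\}$, with $\theta_*>0$, on which $\mu<0$ and the Hessian of $\mathcal L$ is positive definite. By Lemma 6.3, every small enough cap qualifies. Necessarily $\theta_*<\pi$, since $\mathcal A$ cannot contain a maximum of $\mathcal L$.

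The next proof uses the basic theorem on flows: a $C^1$ vector field has unique maximal solutions, and its flow is continuous on an open domain [11, Chapter 6].

**Theorem 6.4 (Three-phase dynamics [1]).** *Assume (A1), (A2) and $\psi\in C^2$, and let $\xi^*$ and $\mathcal A$ be as above. Fix a direction $\xi_0$ with $\mu(\xi_0)>0$ whose orbit under $\xi'=-\nabla\mathcal L$ converges to $\xi^*$. Let $\varepsilon>0$. For all sufficiently large $R$, every trajectory with $\xi(T_0)=\xi_0$ and $r(T_0)\ge2R$ admits finite times $T_0<T_1<T_2<T_3$ with the following properties.*

**(a) Outward excursion.** *We have $\dot r(T_0)>0$, and $\|\dot\xi\|=O(e^{-2r})$ whenever $r\ge R$.*

**(b) Alignment and drift reversal.** *We have $\mu(\xi(T_1))=0$ and $\mu(\xi(t))<0$ on $(T_1,T_3]$. The direction first enters $\mathcal A$ at time $T_2$.*

**(c) Slow return.** *On $[T_2,T_3]$ we have $\dot r<0$ and $|\dot r|=O(e^{-2r})$. Moreover, $r(T_3)=R$ and $\theta(\xi(T_3))\le\varepsilon$.*

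*Proof.* Both $O(e^{-2r})$ bounds follow from (5), since $F_z$ and $\nabla F$ are bounded. We may assume $\varepsilon\le\theta_*$ and $e^{-2R}<z_0$.

Change time by $ds=dt/\sinh^2r$, with $s=0$ at $T_0$. Since $\sinh^2r=(1-z)^2/(4z)$, the system (5) becomes
$$
z'=-z(1-z)^2F_z,\qquad \xi'=-\nabla F.
\tag{6}
$$
This vector field is $C^1$ across the sphere $\{z=0\}$. That sphere is invariant, and the flow on it is $\xi'=-\nabla\mathcal L$. For $0<z\le z_0$, the velocity $r'=\frac12(1-z)^2F_z$ is bounded in absolute value by a constant $M>0$. Hence a solution continues as long as $r\ge R$, and finite $s$ corresponds to finite $t$.

*Signs.* Let $\partial_\theta$ denote differentiation along the great circles leaving $\xi^*$. Along each of them, $\mathcal L$ has zero derivative at $\xi^*$ and positive second derivative in $\mathcal A$. Thus at $z=0$,
$$
F_z>0\ \text{ at }\xi_0,\qquad
F_z<0\ \text{ on }\mathcal A,\qquad
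\partial_\theta F>0\ \text{ where }\theta\in\{\varepsilon,\theta_*\}.
\tag{7}
$$
These are strict inequalities on compact sets, so for large $R$ they hold for all $0\le z\le e^{-2R}$. The first gives $\dot r(T_0)>0$. Since $\theta'=-\partial_\theta F$, the third shows that the direction can leave neither $\mathcal A$ nor $\{\theta\le\varepsilon\}$ while $r\ge R$.

*Entry.* By hypothesis, the solution of (6) starting at $(0,\xi_0)$ has $\theta<\varepsilon$ at some time $S$, which does not depend on $R$. Our solution starts at $(z,\xi_0)$ with $0<z\le e^{-4R}$. For large $R$, continuity of the flow shows that it too has $\theta<\varepsilon$ at $s=S$. Taking also $R>MS$ gives $r>R$ for $0\le s\le S$.

Since $\mu(\xi_0)>0$, we have $\xi_0\notin\mathcal A$. So the direction first enters $\mathcal A$ at a time $T_2>T_0$ with $s(T_2)\le S$. The drift $\mu(\xi(t))$ is positive at $T_0$ and negative at $T_2$. Let $T_1$ be its last zero in between.

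*Return.* After $T_2$, the direction stays in $\mathcal A$ while $r\ge R$. During this time $\mu<0$, and $r'$ is bounded above by a negative constant, by the second inequality in (7) and compactness. Hence $r$ decreases to $R$ at a finite time $T_3$, and $s(T_3)>S$. The direction lies in $\{\theta\le\varepsilon\}$ at $s=S$, so it still lies there at $T_3$. $\square$

We now turn to ideal prototypes.

**(A3)** *The prototypes are ideal and pairwise distinct.*

Following [1], the Busemann loss is now
$$
\mathcal L(\xi)=\psi\Big(\Big(\log\frac{1-\xi\cdot w_c}{1-\xi\cdot w_y}\Big)_{c\ne y}\Big).
$$
At a prototype it is defined as the lower limit, which agrees with the continuous extension used in [1] whenever that extension exists.

**Theorem 6.5 (Escape and convergence to Busemann minimizers [1]).** *Under (A1) and (A3), every trajectory starting at $t=0$ exists for all $t\ge0$ and satisfies $r(t)\to\infty$ and $\xi(t)\to w_y$. The point $w_y$ is a global minimizer of $\mathcal L$. For $N$ samples, the limiting directions form a global minimizer of the Busemann risk.*

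*Proof.* Put $e_c=\operatorname{grad}f_c$, and let $q_c>0$ be the value of $-\partial_c\psi$ at the margins in (2). Then $\dot x=\sum_{c\ne y}q_c(e_c-e_y)$. Because the $e_c$ are unit vectors,
$$
\frac{d}{dt}f_y(x)=\sum_{c\ne y}q_c\big(\langle e_c,e_y\rangle-1\big)
=-\frac12\sum_{c\ne y}q_c\|e_c-e_y\|^2.
\tag{8}
$$
The right side is a continuous function of $x$. It is strictly negative, since (A3) gives $e_c\ne e_y$.

From $\frac{d}{dt}\ell=-\|\dot x\|^2$ and $\ell\ge0$, the Cauchy–Schwarz inequality gives
$$
d(x(t),x(t+\tau))\le\sqrt{\tau\,\ell(x(0))}\qquad(t,\tau\ge0).
$$
So the trajectory stays in a compact set on each bounded time interval, and therefore exists for all $t\ge0$.

Suppose $x(t_k)$ is bounded for some sequence $t_k\to\infty$. By the last inequality, the arcs $x([t_k,t_k+1])$ lie in one compact set. By (8), the decreasing function $f_y(x(t))$ drops by at least a fixed positive amount on each arc, so it tends to $-\infty$. This contradicts the boundedness of $x(t_k)$. Hence $r\to\infty$. Moreover,
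$$
0\le(1-\xi\cdot w_y)\sinh r\le\cosh r-(\xi\cdot w_y)\sinh r=e^{f_y(x(t))}\le e^{f_y(x(0))},
$$
which forces $\xi\to w_y$.

As $\xi\to w_y$, every argument of $\psi$ in $\mathcal L(\xi)$ tends to $+\infty$. Since $\psi$ decreases in each argument, $\mathcal L(\xi)\to\inf\psi$. Thus $w_y$ is a global minimizer. The risk is an average of such losses in separate variables, so the limiting directions minimize it. $\square$

## 7 Conclusions

In the coordinate $z=e^{-2r}$, the Busemann loss and the drift coefficient are the boundary value and the boundary $z$-derivative of the loss itself. The radial dichotomy then follows from continuity of this derivative, and the three-phase theorem from continuity of the extended flow. For ideal prototypes, convergence follows because the Busemann function of the true class decreases along every trajectory.

## References

[1] X. Li, S. Kuno, Y. Mukuta, X. Yang and T. Harada. The implicit bias of hyperbolic representation learning for multiclass data: a Busemann risk perspective. arXiv:2610.07131, 2026.

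[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.

[3] M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

[4] M. Keller-Ressel. A theory of hyperbolic prototype learning. arXiv:2010.07744, 2020.

[5] M. Ghadimi Atigh, M. Keller-Ressel and P. Mettes. Hyperbolic Busemann learning with ideal prototypes. *NeurIPS*, 2021. arXiv:2106.14472.

[6] M. Papamichalis. A stability frontier for implicit Riemannian SGD in hyperbolic space. arXiv:2612.08072, 2026.

[7] R. McGehee. Triple collision in the collinear three-body problem. *Inventiones Mathematicae* 27:191–227, 1974.

[8] A. Vasy. Microlocal analysis of asymptotically hyperbolic spaces and high energy resolvent estimates. arXiv:1104.1376, 2011.

[9] J. P. LaSalle. Some extensions of Liapunov's second method. *IRE Transactions on Circuit Theory* 7:520–527, 1960.

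[10] Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. *JMLR* 25, 2024.

[11] G. Teschl. *Ordinary Differential Equations and Dynamical Systems*. American Mathematical Society, 2012.

## Appendix A: Discussion and Additional Results

The proofs above do not depend on this appendix.

### A.1 Exponential Accuracy

The proof of Theorem 6.4 in [1] also yields $\theta(\xi(T_3))=O(e^{-\kappa R})$ for some $\kappa>0$, although the theorem does not state it. We recover this rate with the contraction argument of [1].

Take $S$ and $M$ from our proof with $\varepsilon=\theta_*$. Let $\lambda>0$ be a lower bound for the Hessian of $\mathcal L$ on $\mathcal A$. Since $F$ is $C^2$, we have $\|\nabla F-\nabla\mathcal L\|\le K|z|$ for some $K$. For $S\le s\le s(T_3)$, wherever $\theta>0$,
$$
\theta'=-\partial_\theta F\le-\lambda\theta+Ke^{-2R}.
$$
So the positive part of $\theta-Ke^{-2R}/\lambda$ decays exponentially, at rate at least $\lambda$. Since $s(T_3)\ge R/M$,
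$$
\theta(\xi(T_3))\le\theta_*e^{\lambda S}e^{-\lambda R/M}+\frac K\lambda e^{-2R}.
$$

### A.2 How Long Positive Drift Can Last

Identity (8) uses only that the $e_c$ are unit vectors, so it also holds for finite prototypes. The distance $d(x(t),w_y)$ therefore never increases, and
$$
r(t)\le r(T_1)+2d(o,w_y)\qquad(t\ge T_1).
$$
This proves the boundedness of trajectories, which is mentioned without proof in [1, Section 6.2]. It also shows that the interval in Theorem 6.2(a) must satisfy
$$
T_2-T_1\le\frac{e^{2r(T_1)}\big(e^{4d(o,w_y)}-1\big)}{2\underline\mu}.
$$
Consequently, the hypothesis of the $\frac12\log t$ law is never met by the full flow with finite prototypes.

Our proof of that law does not rely on this observation. It uses only the radial equation in (5), so it remains valid when $\xi(t)$ is any prescribed continuous path. In particular, it covers the fixed-direction flow simulated in [1], for which positive drift does persist.
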